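# On the Cost of Stack Update Rules in Single-Layer RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Svete, Chan, and Cotterell (2024) show that a language model (LM) with an $N$-bit stack, $K$ affine update rules, and affine logits can be represented by a recurrent neural network (RNN) with $KN$ neurons. Their network keeps one copy of the stack per rule. We ask how many copies are needed. For stacks of depth $m$ over two symbols and $2\le K\le m$, we show that some of these LMs require $\Omega(Km/\log K)$ neurons, against their upper bound of $2Km$. This holds for single-layer Elman RNNs and LSTMs with piecewise polynomial activations and an affine softmax output, even with real weights, unlimited precision, and total variation error $10^{-3}$. On our hard family, the logarithm cannot be removed. If $K\to\infty$ and $K=o(m)$, the smallest Heaviside Elman RNN that exactly represents a typical member has $(1+o(1))Km/\log_2K$ neurons. If the input weights of a Heaviside Elman RNN lie in $\{-1,0,1\}$, as in the original construction, the worst-case size for exact representation is $\Theta(m\min(K,m))$ over every fixed stack alphabet with at least two symbols.

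## 1 Introduction

The number of neurons that an architecture needs to represent an LM is one measure of how well the two fit together. For RNNs, it can be far smaller than the number of states of the LM. Hewitt et al. (2020) showed this for bounded Dyck languages, where the number of neurons is proportional to the number of bits on the stack.

Svete et al. (2024) extended that construction to a broad class of bounded pushdown automata (BPDAs). In their automata, each input symbol selects one of $K$ affine rules for updating an $N$-bit stack. The RNN computes all $K$ updates and masks $K-1$ of them, which takes $KN$ neurons. Counting stack configurations explains the factor $N$. It does not explain the factor $K$, since adding rules creates no new configurations. Could a better construction use $O(N)$, $O(N\log K)$, or $O(N\sqrt K)$ neurons for the whole class?

We show that it could not. For stacks of depth $m$ over two symbols and $2\le K\le m$, some automata in the class need $\Omega(KN/\log K)$ neurons (Theorem 4.1). The bound covers single-layer networks with piecewise polynomial activations and an affine softmax output. It allows LSTM gates, unlimited precision, and a small constant approximation error. Its starting point is that the binary encoding of such a stack also encodes the stack's *height* in unary. An affine rule can therefore use the height as an address into an arbitrary table of stacks.

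We then determine how tight this bound is, and in which settings.

- For every $K$, $2N^2+N$ Heaviside neurons suffice, so the cost stops growing once $K$ reaches the order of $N$ (Theorem 4.2).
- If $K\to\infty$ and $K=o(m)$, a typical member of our hard family has optimal Heaviside Elman size $(1+o(1))Km/\log_2K$ (Theorem 4.4).
- For $2\le K\le N$, the bound $\Omega(KN/\log K)$ extends to larger stack alphabets if the rules need only be affine on reachable stacks, which is all that the original construction uses (Theorem 4.5).
- If each Elman neuron has a bounded number of distinct input weights, an explicit family needs $\Omega(Km)$ neurons for exact representation when $2\le K\le m$, whatever the activation function (Theorem 4.6).

For the full class with unrestricted weights, a logarithmic gap remains between the upper and lower bounds.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and take logarithms to base 2. A **language model** $p$ is a distribution over $\Sigma^*$, specified by conditional distributions $p(\cdot\mid\boldsymbol y)$ over $\Sigma\cup\{\mathrm{EOS}\}$. All models are assumed to put probability 1 on finite strings. The **prefix probability** $\vec p(\boldsymbol y)=\prod_t p(y_t\mid \boldsymbol y_{<t})$ is the probability that a string begins with $\boldsymbol y$.

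Two LMs are **weakly equivalent** if they are the same distribution. Their **total variation distance** is $\mathrm{TV}(p,q)=\frac12\sum_{\boldsymbol y\in\Sigma^*}|p(\boldsymbol y)-q(\boldsymbol y)|$. Distinct prefixes of the same length define disjoint events, so

$$\mathrm{TV}(p,q)\ \ge\ \tfrac12\sum_{\boldsymbol y\in\Sigma^3}\bigl|\vec p(\boldsymbol y)-\vec q(\boldsymbol y)\bigr|. \tag{1}$$

### 2.1 Recurrent Neural Language Models

**Definition 2.1.** An **Elman RNN LM** of **size** $D\ge1$ has an initial state $\mathbf h(\varepsilon)\in\mathbb R^D$ and satisfies

$$\mathbf h(\boldsymbol yy)=\sigma\bigl(\mathbf U\mathbf h(\boldsymbol y)+\mathbf V\mathbf r(y)+\mathbf b\bigr),\qquad q(\cdot\mid\boldsymbol y)=\mathrm{softmax}\bigl(\mathbf E\mathbf h(\boldsymbol y)+\mathbf u\bigr).$$

Here $\sigma$ acts entrywise, $\mathbf r$ is a symbol embedding, and all parameters are real. We call $(\mathbf V\mathbf r(y))_d$ the **input weight** of neuron $d$ on $y$. A **Heaviside RNN** is an Elman RNN LM with $\sigma=\mathrm H$, where $\mathrm H(x)=\mathbb 1\{x>0\}$.

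### 2.2 Activation Functions and Gates

Our main lower bound uses only one property of the recurrence: each neuron combines a few numbers computed from the context with a few numbers computed from the current symbol.

**Definition 2.2.** Fix $\Phi\colon\mathbb R^r\times\mathbb R^r\to\mathbb R$. A **$\Phi$-network** of size $D\ge1$ is an LM $q$ such that, for all $\boldsymbol y\in\Sigma^*$ and $y\in\Sigma$,

$$q(\cdot\mid\boldsymbol yy)=\mathrm{softmax}\bigl(\mathbf E\mathbf h(\boldsymbol yy)+\mathbf u\bigr),\qquad \mathbf h(\boldsymbol yy)_d=\Phi\bigl(f_d(\boldsymbol y),g_d(y)\bigr)\quad(d\in[D]).$$

The functions $f_d\colon\Sigma^*\to\mathbb R^r$ and $g_d\colon\Sigma\to\mathbb R^r$ are arbitrary.

In particular, a $\Phi$-network has unlimited access to the context. We call $\Phi$ **piecewise polynomial** if there are finitely many *test polynomials* such that, for each vector of their signs in $\{-,0,+\}$, $\Phi$ agrees with a single polynomial on the points having that sign vector. This property is preserved by sums, products, and composition. It holds for the Heaviside, ReLU, and saturated linear functions, and for a sigmoid rounded to a fixed finite set of values.

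An Elman RNN LM is a $\Phi$-network with $\Phi(f,g)=\sigma(f+g)$. A single-layer LSTM with $D$ cells and activations $\sigma,\tau$ is a $\Phi$-network with

$$\Phi(f,g)=\sigma(f_1+g_1)\,\tau\bigl(\sigma(f_2+g_2)f_5+\sigma(f_3+g_3)\,\tau(f_4+g_4)\bigr),$$

where subscripts denote coordinates and $f_5$ is the previous cell value.

## 3 Affine Bounded Pushdown Automata

We now restate the class studied by Svete et al. (2024). Let $\Gamma=\{1,\dots,|\Gamma|\}$. A stack $\boldsymbol\gamma\in\Gamma^{\le m}$ has $m$ **slots**, numbered from the top, of which the first $|\boldsymbol\gamma|$ are occupied. Put

$$G=\lceil\log(|\Gamma|+1)\rceil,\qquad N=mG.$$

The **stack vector** $\chi(\boldsymbol\gamma)\in\{0,1\}^N$ lists the $G$-bit binary codes of the slots, with code 0 for an empty slot. A map $\zeta\colon\Gamma^{\le m}\to\Gamma^{\le m}$ is **stack-affine** if there are a real matrix $\mathbf M$ and a real vector $\mathbf v$ with

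$$\chi(\zeta(\boldsymbol\gamma))=\mathbf M\chi(\boldsymbol\gamma)+\mathbf v\quad\text{for all }\boldsymbol\gamma\in\Gamma^{\le m}. \tag{2}$$

**Definition 3.1.** A **$K$-affine BPDA** has an initial stack and stack-affine **update rules** $\zeta_1,\dots,\zeta_K$, not all of which need be used. On reading $y$, it performs two steps.

1. It applies one of the rules, chosen according to $y$.
2. It keeps each slot, empties it, or overwrites it with a symbol $s(y)$. These choices also depend only on $y$, and the result must be a stack.

With stack $\boldsymbol\gamma$, its next-symbol distribution is $\mathrm{softmax}(\mathbf E'\chi(\boldsymbol\gamma)+\mathbf u')$ for fixed $\mathbf E'$ and $\mathbf u'$.

In the terminology of Svete et al., step 1 is $K$-varied, step 2 is $\Sigma$-determined, and the last condition is representation compatibility. (Their equation for the last condition has a logarithm on its left-hand side. We omit it, as their proof requires.)

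**Theorem 3.1** (Svete et al., 2024). *Every $K$-affine BPDA is weakly equivalent to a Heaviside RNN of size $KN$ with input weights in $\{-1,0,1\}$.*

### 3.1 Lookup BPDAs

Take $\Gamma=\{1,2\}$, so that $N=2m$. The two symbols have codes $01$ and $10$. The coordinates of $\chi$ are therefore the indicators $\chi_{i,s}=\mathbb 1\{\text{slot }i\text{ holds }s\}$.

**Lemma 3.2.** *For $\Gamma=\{1,2\}$, every real function $F(|\boldsymbol\gamma|)$ of the height is an affine function of $\chi(\boldsymbol\gamma)$.*

*Proof.* Since $\chi_{i,1}+\chi_{i,2}=\mathbb 1\{|\boldsymbol\gamma|\ge i\}$, we have

$$F(|\boldsymbol\gamma|)=F(0)+\sum_{i=1}^m\bigl(F(i)-F(i-1)\bigr)(\chi_{i,1}+\chi_{i,2}).\qquad\blacksquare$$

**Definition 3.2.** Let $W\colon[m]\times[K]\to\{1,2\}^m$ be a **table** of full stacks, and put $W(0,k)=1^m$. The **lookup BPDA** of $W$ starts with the empty stack and has two kinds of input symbols.

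- The **address** $\mathtt a_{i,s}$, for $i\in[m]$ and $s\in\{1,2\}$, replaces the stack by $i$ copies of $s$.
- The **key** $\mathtt b_k$, for $k\in[K]$, replaces $\boldsymbol\gamma$ by $W(|\boldsymbol\gamma|,k)$.

The next symbol is drawn with probability proportional to its weight. The weight is $3^{\chi_{i,s}}$ for $\mathtt a_{i,s}$, $m/K$ for each key, and $m$ for EOS. We denote the resulting LM by $p_W$.

The total weight is $4m+2|\boldsymbol\gamma|\le6m$. Hence EOS always has probability at least $1/6$, and $p_W$ is a distribution over finite strings.

**Proposition 3.3.** *Every lookup BPDA with $K$ keys is $K$-affine.*

*Proof.* The rule $\zeta_k(\boldsymbol\gamma)=W(|\boldsymbol\gamma|,k)$ is stack-affine by Lemma 3.2. The key $\mathtt b_k$ applies $\zeta_k$ and keeps all slots. The address $\mathtt a_{i,s}$ applies $\zeta_1$, writes $s$ into the top $i$ slots, and empties the others. The logarithms of the weights are affine in $\chi$. ∎

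## 4 The Cost of Update Rules

Theorem 3.1 represents a lookup BPDA with $2Km$ neurons. Our main result says that almost every table needs nearly as many.

**Theorem 4.1.** *For every piecewise polynomial $\Phi$, there is $c>0$ with the following property. Let $2\le K\le m$. For all but a $2^{-Km^2/20}$ fraction of the tables $W$, every $\Phi$-network $q$ with $\mathrm{TV}(p_W,q)\le10^{-3}$ has size at least*

$$c\,\frac{Km}{\log K}.$$

*For Elman RNN LMs with the logistic or tanh activation, the same holds with the bound $cKm/\log m$.*

*Proof intuition.* A network close to $p_W$ reveals most of the table's $Km^2$ bits through its predictions after the $Km$ prefixes $\mathtt a_{\ell,1}\mathtt b_k$. On these prefixes, the $D^2$ recurrent weights matter only through $O(m)$ numbers per neuron. Each neuron also has only $O(m)$ input and output weights. A count of sign patterns shows that, in the relevant range of $D$, each of these real numbers is worth $O(\log K)$ bits. See Appendices B.1 and B.2.

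The restriction to $K\le m$ is needed, because the cost eventually stops growing.

**Theorem 4.2.** *For every $K$ and $\Gamma$, every $K$-affine BPDA is weakly equivalent to a Heaviside RNN of size $2N^2+N$ with input weights in $\{-1,0,1\}$.*

*Proof.* See Appendix B.3. ∎

**Corollary 4.3.** *Let $|\Gamma|=2$, $K,m\ge2$, and $\kappa=\min(K,m)$. In the worst case over $K$-affine BPDAs, the smallest weakly equivalent Heaviside RNN has size $\Omega(\kappa m/\log\kappa)$ and $O(\kappa m)$.*

*Proof.* Apply Theorem 4.1 with $\kappa$ keys, and take the better of Theorems 3.1 and 4.2. ∎

### 4.1 A Sharp Bound for Lookup BPDAs

The logarithm in Theorem 4.1 reflects a saving that networks can achieve. For Heaviside RNNs, we can also identify the leading constant.

**Theorem 4.4.** *Let $m\to\infty$, and let $K=K(m)$ satisfy $K\to\infty$ and $K/m\to0$.*

1. *Every $p_W$ is weakly equivalent to a Heaviside RNN of size $(1+o(1))Km/\log K$.*
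2. *For each fixed $\epsilon\in(0,1)$, the fraction of tables for which a Heaviside RNN of size at most $(1-\epsilon)Km/\log K$ suffices tends to 0.*

*Proof intuition.* Split the keys into blocks of about $\log K$. For each height and slot, one neuron handles one block. The height selects the block, and the neuron's input weights hold a fixed pattern of bits for it. Hall's theorem matches the blocks to neurons that hold the right patterns. The neurons also fire on keys outside their blocks, but the total of these extra firings depends only on the key and can be subtracted. See Appendix B.4.

On typical lookup BPDAs in this range, Theorem 3.1 can thus be improved by a factor of $(2+o(1))\log K$ and by no more.

### 4.2 Larger Stack Alphabets

Call a BPDA **reachably $K$-affine** if it satisfies Definition 3.1 with Eq. (2) required only for stacks reachable from the initial one. The proof of Theorem 3.1 is an induction along the input that evaluates each rule only at the current stack. Its bound of $KN$ therefore holds for these automata too. For them, the bound is nearly optimal in $K$, $m$, and $G$ together.

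**Theorem 4.5.** *For every piecewise polynomial $\Phi$, there is $c>0$ with the following property. For all $|\Gamma|\ge2$, $m\ge2$, and $2\le K\le N$, some reachably $K$-affine BPDA has total variation distance greater than $10^{-3}$ from every $\Phi$-network of size less than $cKN/\log K$.*

*Proof.* See Appendix B.5. ∎

### 4.3 An Explicit Family

The networks of Theorem 4.4 use many different input weights per neuron. Without them, no logarithmic saving is possible in general, even when the rules only pop symbols.

**Theorem 4.6.** *Let $|\Gamma|\ge2$ and $2\le K\le m$. There is an explicit $K$-affine BPDA, whose $k$th rule pops $k-1$ symbols, with the following property. Suppose that a weakly equivalent Elman RNN LM, with any activation function, has at most $L\ge2$ distinct input weights per neuron. Then its size is at least $Km/(2L-2)$.*

*Proof intuition.* Popping some symbols and then truncating the stack gives at least $Km/2$ linearly independent operations. A neuron with $L$ input weights accounts for at most $L-1$ of these dimensions. See Appendix B.6.

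**Corollary 4.7.** *Fix $|\Gamma|\ge2$ and $L\ge3$, and let $K,m\ge2$. In the worst case over $K$-affine BPDAs, the smallest weakly equivalent Heaviside RNN with at most $L$ distinct input weights per neuron has size $\Theta(m\min(K,m))$. The same holds if the input weights must lie in $\{-1,0,1\}$.*

*Proof.* Apply Theorem 4.6 with $\min(K,m)$ rules, together with Theorems 3.1 and 4.2. ∎

## 5 Discussion

**Memory, rank, and parameter counts.** The usual explanations of RNN size do not account for Theorem 4.1. A lookup BPDA with $K\le m$ has $O(m^2)$ reachable stacks, so $O(\log m)$ bits of memory distinguish them. Its alphabet has at most $3m$ symbols, so the softmax bottleneck (Yang et al., 2018) forces at most $O(m)$ neurons. An Elman RNN has as many parameters as the table has bits once $D$ is of order $m\sqrt K$. The remaining cost arises because the context and the current symbol interact only inside individual neurons before the prediction is made.

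**Precision and gating.** With unlimited precision, one neuron can store an entire stack (Siegelmann and Sontag, 1992). With gates, an LSTM avoids the second copy of a Dyck stack (Hewitt et al., 2020). For piecewise polynomial activations, Theorem 4.1 shows that neither resource removes the nearly linear dependence on $K$. A second-order RNN does remove it. Its recurrence matrix depends on the input symbol, so it can update $\chi$ directly with $N$ neurons, by Eq. (5) below.

**Trigram models.** The stack of a lookup BPDA is determined by the last two symbols, so $p_W$ is a trigram LM. Taking $K=m$ gives trigram LMs that the networks of Theorem 4.1 cannot approximate to within $10^{-3}$ with fewer than $\Omega(|\Sigma|^2/\log|\Sigma|)$ neurons. The impossibility theorem of Svete et al. (2024) gives a bound linear in $|\Sigma|$, for exact representation of automata that violate representation compatibility. Our automata satisfy that condition.

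**Inductive bias.** Svete et al. interpret compact representability as evidence about inductive bias. Under that interpretation, our results identify the number of update rules as a separate source of difficulty. An LM can have little memory and affine updates and still be expensive for a single-layer RNN.

## 6 Conclusion

Keeping one copy of the stack per update rule is close to optimal. For two stack symbols and $2\le K\le m$, no Heaviside RNN construction saves more than a factor of $O(\log K)$ on the whole class of affine BPDAs. That saving is attained on lookup BPDAs. With a fixed stack alphabet and a bounded number of input weights per neuron, the original construction is optimal up to a constant factor in the same range of $K$.

## Limitations

We do not close the logarithmic gap in Corollary 4.3, and Theorem 4.4 shows that lookup BPDAs cannot close it. The hard tables are obtained by counting. Our bounds are asymptotic in $K$ and do not determine the best constant for Dyck LMs, where $K=2$.

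Lemma 3.2 depends on the stack alphabet. For $|\Gamma|\ge3$, our lower bounds need either the reachable version of Eq. (2) or a restriction on the input weights. Theorem 4.6 does not recover the factor $G$.

All our hard families have input alphabets that grow with the stack. The lower bounds concern one recurrent layer followed by an affine softmax output. They do not cover deeper networks, nonlinear output heads, LSTMs with exact smooth activations, or GRUs that apply the reset gate before the recurrent matrix.

## Ethics Statement

This work is mathematical and involves no data or human participants.

## References

- N. Alon, A. K. Dewdney, and T. J. Ott. 1991. Efficient simulation of finite automata by neural nets. *Journal of the ACM*, 38(2).
- D. Avraham and A. Yehudayoff. 2024. On blocky ranks of matrices. *Computational Complexity*, 33(1).
- P. L. Bartlett, V. Maiorov, and R. Meir. 1998. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10(8).
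- S. Bhattamishra, M. Hahn, P. Blunsom, and V. Kanade. 2024. Separations in the representational capabilities of transformers and recurrent architectures. arXiv:2406.09347.
- P. W. Goldberg and M. R. Jerrum. 1995. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18.
- M. W. Goudreau, C. L. Giles, S. T. Chakradhar, and D. Chen. 1994. First-order versus second-order single-layer recurrent neural networks. *IEEE Transactions on Neural Networks*, 5(3).
- L. Hambardzumyan, K. Myasnikov, A. Riazanov, M. Shirley, and A. Shraibman. 2026. Spiky rank and its applications to rigidity and circuits. *ICALP*. arXiv:2602.23503.
- J. Hewitt, M. Hahn, S. Ganguli, P. Liang, and C. D. Manning. 2020. RNNs can generate bounded hierarchical languages with optimal memory. *EMNLP*.
- P. Indyk. 1995. Optimal simulation of automata by neural nets. *STACS*.
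- M. Lizaire, M. Rizvi-Martel, É. Dupuis, and G. Rabusseau. 2026. On the role of depth in the expressivity of RNNs. arXiv:2604.02201.
- O. B. Lupanov. 1958. On a method of circuit synthesis. *Izvestiya VUZ, Radiofizika*, 1.
- P. Pudlák and V. Rödl. 1994. Some combinatorial-algebraic problems from complexity theory. *Discrete Mathematics*, 136.
- N. Sauer. 1972. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13.
- C. E. Shannon. 1949. The synthesis of two-terminal switching circuits. *Bell System Technical Journal*, 28.
- H. T. Siegelmann and E. D. Sontag. 1992. On the computational power of neural nets. *COLT*.
- A. Svete, R. S. M. Chan, and R. Cotterell. 2024. On efficiently representing regular languages as RNNs. arXiv:2402.15814.
- A. Svete and R. Cotterell. 2023. Recurrent neural language models as probabilistic finite-state automata. *EMNLP*.
- H. E. Warren. 1968. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133.
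- Z. Yang, Z. Dai, R. Salakhutdinov, and W. W. Cohen. 2018. Breaking the softmax bottleneck: A high-rank RNN language model. *ICLR*.

## A Related Work

**Sizes of RNNs.** The closest work is Svete et al. (2024), which gives no lower bound in terms of $K$. Alon et al. (1991) and Indyk (1995) bound the size of threshold networks for general finite automata. The lower bounds of Hewitt et al. (2020) and Bhattamishra et al. (2024) measure memory. Goudreau et al. (1994) and Lizaire et al. (2026) separate first-order from second-order recurrences in other settings.

Svete and Cotterell (2023) state an $\Omega(|\Sigma||Q|)$ bound for deterministic probabilistic automata with state set $Q$. Their theorems treat $|Q|$ and $|\Sigma|$ with separate families, and the product bound cannot hold for all alphabets. Indeed, Lemma 3.2 also holds for $|\Gamma|=1$. Every such automaton with full support is therefore a $|\Sigma|$-affine BPDA whose stack height is its state, and Theorem 4.2 represents it with $O(|Q|^2)$ neurons.

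**Origins of the techniques.** Counting lower bounds and matching block constructions go back to Shannon (1949) and Lupanov (1958). Our count, which first fixes the polynomial pieces and then the output signs, follows Goldberg and Jerrum (1995) and Bartlett et al. (1998). The rank argument for Theorem 4.6 is the standard flattening bound for tensor rank.

For a single random $n\times n$ Boolean matrix, $\Theta(n/\log n)$ equality tests are necessary and sufficient in a linear decomposition (Pudlák and Rödl, 1994; Avraham and Yehudayoff, 2024). Hambardzumyan et al. (2026) extend the lower bound to spiky rank, which they relate to ReLU networks. Lemmas B.2 and B.4 are variants of these results. We add their realization inside affine BPDAs, a count for many outputs that share neurons, and a cancellation that gives the leading constant 1.

## B Proofs

### B.1 Reading the Table from an LM

In Appendices B.1 and B.2, let $2\le K\le n$ and $W\colon[n]\times[K]\to\{1,2\}^n$. The alphabet consists of the symbols $\mathtt a_{i,s}$ and $\mathtt b_k$ for $i\in[n]$, $s\in\{1,2\}$, and $k\in[K]$. An LM $p$ **exposes** $W$ if, for all $\ell,k,i$ and $s=W(\ell,k)_i$,

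$$\vec p(\mathtt a_{\ell,1}\mathtt b_k\mathtt a_{i,s})-\vec p(\mathtt a_{\ell,1}\mathtt b_k\mathtt a_{i,3-s})\ \ge\ \frac1{108Kn^2}. \tag{3}$$

The LM $p_W$ exposes $W$ with $n=m$. Its total weight is at most $6n$, so the first two symbols have probabilities at least $1/(6n)$ and $1/(6K)$. The stack is then $W(\ell,k)$. The two candidates for the third symbol have weights 3 and 1, so their probabilities differ by at least $2/(6n)$. The product of these three bounds is the right-hand side of Eq. (3).

For a $\Phi$-network $q$, the logit of $\mathtt a_{i,2}$ minus that of $\mathtt a_{i,1}$ after the prefix $\mathtt a_{\ell,1}\mathtt b_k$ has the form

$$\Delta_{\ell,k,i}=\sum_{d=1}^De_{i,d}\,\Phi(f_{d,\ell},g_{d,k})+u_i, \tag{4}$$

where $f_{d,\ell}=f_d(\mathtt a_{\ell,1})$ and $g_{d,k}=g_d(\mathtt b_k)$. The **guess** of $q$ is the table whose $(\ell,k,i)$ entry is 2 if $\Delta_{\ell,k,i}>0$ and 1 otherwise.

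**Lemma B.1.** *If $p$ exposes $W$ and the guess of $q$ differs from $W$ in a fraction $\theta$ of its $Kn^2$ entries, then $\mathrm{TV}(p,q)\ge\theta/216$.*

*Proof.* At a wrong entry, the difference in Eq. (3) is at most 0 when $p$ is replaced by $q$. Its two prefixes therefore contribute at least $1/(108Kn^2)$ to the sum in Eq. (1). Different entries use different prefixes. ∎

### B.2 Counting Guesses

We use Warren's theorem in the form given by Goldberg and Jerrum (1995). If $P\ge\nu$, then $P$ real polynomials of degree at most $\delta\ge1$ in $\nu$ variables have at most $(8e\delta P/\nu)^\nu$ sign vectors in $\{-,0,+\}^P$. Padding with constant polynomials gives the bound $(8e\delta(1+P/\nu))^\nu$ for all $P$.

**Lemma B.2.** *Let $1\le D<Kn$, and let $T$ be the number of tables that are guesses of networks of size $D$.*

1. *For piecewise polynomial $\Phi$, we have $\log T\le CnD\bigl(\log K+\log(1+Kn/D)\bigr)$, where $C$ depends only on $\Phi$.*
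2. *For logistic or tanh Elman RNN LMs, we have $\log T\le CnD\log n$, where $C$ is absolute.*
3. *For Heaviside RNNs,*
$$\log T\le D\bigl(n\log(K+1)+K\log K\bigr)+n(D+1)\log\frac{eKn}{D+1}.$$

*Proof.* Treat all of $f_{d,\ell}$, $g_{d,k}$, $e_{i,d}$, and $u_i$ in Eq. (4) as free variables. This can only increase the count.

(1) Let $\Phi$ have $P_0$ test polynomials, and let $\delta\ge1$ bound their degrees and those of the pieces. For one neuron, evaluating the tests at all pairs $(\ell,k)$ gives $P_0Kn$ polynomials in $r(n+K)$ variables. Since $n\le r(n+K)\le2rn$, the signs of the tests for all neurons can be chosen in at most

$$\bigl(8e\delta(1+P_0K)\bigr)^{2rnD}$$

ways. Fix one choice. The $Kn^2$ quantities $\Delta_{\ell,k,i}$ now agree with fixed polynomials of degree at most $\delta+1$ in $\nu=Dr(n+K)+n(D+1)$ variables. We have $nD\le\nu\le(2r+2)nD$, so they have at most

$$\bigl(8e(\delta+1)(1+Kn/D)\bigr)^{(2r+2)nD}$$

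sign vectors. Multiply the two bounds, take logarithms, and absorb the constants using $\log K\ge1$.

(2) For the logistic function $\sigma$, put $x_{d,\ell}=\exp(-f_{d,\ell})$ and $z_{d,k}=\exp(-g_{d,k})$. Then $\sigma(f_{d,\ell}+g_{d,k})=1/(1+x_{d,\ell}z_{d,k})$. Multiplying $\Delta_{\ell,k,i}$ by the positive number $\prod_d(1+x_{d,\ell}z_{d,k})$ gives a polynomial of degree at most $2D+1$. The total number of variables is between $nD$ and $4nD$. Hence

$$T\le\bigl(8e(2D+1)(1+Kn/D)\bigr)^{4nD}\le(48en^2)^{4nD}.$$

The identity $\tanh x=2\sigma(2x)-1$ reduces the tanh case to this one.

(3) For one neuron, order the keys by decreasing $g_{d,k}$. For each $\ell$, the neuron fires on an initial segment of this order. It therefore has at most $K!\,(K+1)^n$ firing patterns.

Fixing the patterns of all neurons fixes $Kn$ points in $\mathbb R^D$. For each $i$, the guess labels these points by an affine half-space. Half-spaces have VC dimension $D+1$, so Sauer's lemma (1972) allows at most $(eKn/(D+1))^{D+1}$ labelings for each of the $n$ values of $i$. ∎

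**Lemma B.3.** *For every piecewise polynomial $\Phi$, there is $c>0$ such that the following holds for all but a $2^{-Kn^2/20}$ fraction of the tables $W$. If $p$ exposes $W$ and $q$ is a $\Phi$-network with $\mathrm{TV}(p,q)\le10^{-3}$, then $q$ has size greater than $cKn/\log K$. For logistic or tanh Elman RNN LMs, the same holds with $cKn/\log n$.*

*Proof.* Take $c<1$ and $D=\lfloor cKn/\log K\rfloor$. If $D=0$, there is nothing to prove. Smaller networks can be padded to size $D$ with neurons whose output weights are zero.

Put $x=D/(Kn)$, so that $x\le c/\log K\le c$. The function $x\log(1+1/x)$ is increasing, so Lemma B.2(1) gives

$$\log T\le CKn^2\bigl(c+c\log(1+1/c)\bigr).$$

Choose $c$ so small that this is at most $Kn^2/10$. In the logistic and tanh cases, take $D=\lfloor cKn/\log n\rfloor$ and obtain the same estimate from Lemma B.2(2).

By Lemma B.1, $\mathrm{TV}(p,q)\le10^{-3}$ implies that the guess of $q$ is wrong in less than a quarter of the entries. The binary entropy of $1/4$ is below $0.82$, so at most $2^{0.82Kn^2}$ tables are this close to any given guess. The fraction of tables close to some guess is at most $2^{(0.1+0.82-1)Kn^2}\le2^{-Kn^2/20}$. ∎

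*Proof of Theorem 4.1.* Apply Lemma B.3 with $n=m$ and $p=p_W$. ∎

### B.3 A Size Bound Independent of $K$

*Proof of Theorem 4.2.* Every unit vector of $\mathbb R^N$ is a difference of two stack vectors. To obtain bit $t\in\{0,\dots,G-1\}$ of slot $j$, take a stack of height $j-1$ and add the symbol $2^t$ in slot $j$. This symbol exists because $2^{G-1}\le|\Gamma|$.

Each column of the matrix $\mathbf M$ in Eq. (2) is thus a difference of two binary vectors. Evaluating Eq. (2) at the empty stack shows that $\mathbf v$ is binary. Step 2 of Definition 3.1 only replaces some coordinates by binary constants. The stack $\boldsymbol\gamma'$ reached from $\boldsymbol\gamma$ on reading $y$ therefore satisfies

$$\chi(\boldsymbol\gamma')=\mathbf M^y\chi(\boldsymbol\gamma)+\mathbf v^y,\qquad\mathbf M^y\in\{-1,0,1\}^{N\times N},\quad\mathbf v^y\in\{0,1\}^N. \tag{5}$$

Use neurons $h^+_{ij}$, $h^-_{ij}$, and $h^0_i$ for $i,j\in[N]$, and define the linear map

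$$(\mathbf Q\mathbf h)_i=h_i^0+\sum_j(h^+_{ij}-h^-_{ij}).$$

Initialize $h^0$ to the initial stack vector and all other neurons to zero. On reading $y$, set

$$h^\pm_{ij}\leftarrow\mathrm H\bigl((\mathbf Q\mathbf h)_j-\mathbb 1\{M^y_{ij}\ne\pm1\}\bigr),\qquad h^0_i\leftarrow\mathrm H(v^y_i).$$

This is an Elman update with input weights in $\{-1,0,1\}$. If $\mathbf Q\mathbf h=\chi(\boldsymbol\gamma)$, the new state has $h^+_{ij}-h^-_{ij}=M^y_{ij}\chi(\boldsymbol\gamma)_j$. By Eq. (5) and induction, $\mathbf Q\mathbf h$ is always the current stack vector. Taking $\mathbf E=\mathbf E'\mathbf Q$ and $\mathbf u=\mathbf u'$ gives weak equivalence. ∎

### B.4 The Leading Constant

**Lemma B.4.** *As $K\to\infty$, there are $R=(1+o(1))K/\log K$ and functions $t_0,t_1,\dots,t_R\colon[K]\to\mathbb Z$ with the following property. For every $S\subseteq[K]$, there are integers $f_1,\dots,f_R$ such that*

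$$\sum_{\rho=1}^R\mathrm H\bigl(f_\rho-t_\rho(k)\bigr)-t_0(k)=\mathbb 1\{k\in S\}\qquad\text{for all }k\in[K].$$

*Proof.* For large $K$, put

$$w=\lfloor\log K-3\log\log K\rfloor,\qquad B=\lceil K/w\rceil,\qquad R=B+\bigl\lceil B/\sqrt{\log K}\bigr\rceil.$$

Partition $[K]$ into blocks $I_1,\dots,I_B$ of size at most $w$, and let $\beta(k)$ be the index of the block containing $k$. Draw independent uniformly random subsets $X_1,\dots,X_R$ of $[K]$. Given $S$, say that $\rho$ *fits* block $\beta$ if $X_\rho\cap I_\beta=S\cap I_\beta$.

We claim that, with positive probability, every $S$ admits a matching of all blocks to distinct indices that fit them. Suppose some $S$ does not. By Hall's theorem, for some $j\in[B]$ there are $j$ blocks, a subset of each, and a set of $j-1$ indices such that no other $X_\rho$ cuts out the specified subset on any of these blocks.

There are at most $(B2^wR)^j$ choices of these objects. Each choice requires at least $j(R-B)$ independent mismatches, each of probability at most $1-2^{-w}$. The failure probability is therefore at most

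$$\sum_{j\ge1}\Bigl(B\,2^wR\,\exp\bigl(-(R-B)2^{-w}\bigr)\Bigr)^j.$$

Here $B2^wR\le2K^3$ and $(R-B)2^{-w}\ge(\log K)^{3/2}$, so the sum tends to 0. This proves the claim.

Fix sets $X_\rho$ with the matching property, and define

$$t_\rho(k)=2\beta(k)-\mathbb 1\{k\in X_\rho\},\qquad t_0(k)=B-\beta(k).$$

Given $S$ and its matching, put $f_\rho=2\beta$ if $\rho$ is matched to block $\beta$, and put $f_\rho=0$ if $\rho$ is unmatched. An unmatched index contributes 0 to the sum. An index matched to $\beta$ contributes

$$\mathrm H\bigl(2\beta-t_\rho(k)\bigr)=\begin{cases}1&\text{if }\beta>\beta(k),\\ \mathbb 1\{k\in X_\rho\}=\mathbb 1\{k\in S\}&\text{if }\beta=\beta(k),\\ 0&\text{if }\beta<\beta(k).\end{cases}$$

Each block is matched exactly once, so the total is $t_0(k)+\mathbb 1\{k\in S\}$. ∎

*Proof of Theorem 4.4.* (1) For $i\in[m]$ and $0\le\ell\le m$, let $f_{i,\rho}(\ell)$ be the integers that Lemma B.4 gives for $S=\{k:W(\ell,k)_i=2\}$. We use three groups of neurons, all initially zero.

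- The $2m$ neurons $x_{i,s}$ equal $\mathbb 1\{i\le j,\ s=s'\}$ after the address $\mathtt a_{j,s'}$, and 0 after a key.
- The $K$ neurons $o_k$ indicate whether the last symbol was $\mathtt b_k$.
- The $mR$ neurons $h_{i,\rho}$ equal $\mathrm H(f_{i,\rho}(|\boldsymbol\gamma|)-t_\rho(k))$ after $\mathtt b_k$ is read with stack $\boldsymbol\gamma$, and 0 after an address.

Put $z_i=\sum_\rho h_{i,\rho}-\sum_kt_0(k)o_k$, and define a linear map $\mathbf Q$ of the whole hidden state $\mathbf h$ by

$$(\mathbf Q\mathbf h)_{i,2}=x_{i,2}+z_i,\qquad(\mathbf Q\mathbf h)_{i,1}=x_{i,1}+\sum_ko_k-z_i.$$

We show by induction that an Elman update produces the stated values and that $\mathbf Q\mathbf h$ is the current stack vector. Initially, both $\mathbf Q\mathbf h$ and the stack vector are zero.

The first two groups depend only on the current symbol. For the third, Lemma 3.2 and the induction hypothesis express $f_{i,\rho}(|\boldsymbol\gamma|)$ as a fixed affine function of $\mathbf h$. This supplies the recurrent weights and the bias. The input weight is $-t_\rho(k)$ on $\mathtt b_k$ and a sufficiently negative number on addresses.

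After an address, all $z_i$ and $o_k$ vanish, and $x$ is the new stack vector. After $\mathtt b_k$, we have $x=0$, and Lemma B.4 gives $z_i=\mathbb 1\{W(|\boldsymbol\gamma|,k)_i=2\}$. In both cases, $\mathbf Q\mathbf h$ is the new stack vector. Taking $\mathbf E=\mathbf E'\mathbf Q$ and $\mathbf u=\mathbf u'$ gives weak equivalence. The size is $mR+2m+K=(1+o(1))Km/\log K$.

(2) By Lemma B.1, a network weakly equivalent to $p_W$ has guess exactly $W$. Pad it to size $D=\lfloor(1-\epsilon)Km/\log K\rfloor$. Lemma B.2(3) with $n=m$ gives

$$\frac{\log T}{Km^2}\le(1-\epsilon)\left(\frac{\log(K+1)}{\log K}+\frac Km\right)+O\!\left(\frac{\log\log K}{\log K}\right)=1-\epsilon+o(1).$$

Thus at most a $2^{-(\epsilon-o(1))Km^2}$ fraction of the tables can be represented with $D$ neurons. ∎

### B.5 Lookup Tables over Larger Stack Alphabets

*Proof of Theorem 4.5.* Put $G'=\max(1,G-2)$, $m'=\lfloor m/2\rfloor$, and $n=m'G'$. Then $n\ge N/9$. If $n=1$, the theorem is vacuous for small $c$. Otherwise, it suffices to prove a bound of $\Omega(Kn/\log K)$ for $2\le K\le n$. For $n<K\le N$, using only $n$ rules then loses a constant factor.

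For $\mathbf z\in\{0,1\}^{G'}$, let $\langle\mathbf z\rangle$ be the symbol with code $(\mathbf z,1-\mathbf z)$ if $G=2$, and with code $(0,\mathbf z,1)$ if $G\ge3$. These codes lie between 1 and $2^{G-1}\le|\Gamma|$, so the symbols exist.

For $\mathbf x,\mathbf w\in\{0,1\}^n$, let $[\mathbf x,\mathbf w]$ be the full stack whose top $m'$ slots spell $\mathbf x$ in these symbols and whose next $m'$ slots spell $\mathbf w$. If $m$ is odd, its last slot holds $\langle\mathbf 0\rangle$. Its stack vector is affine in $(\mathbf x,\mathbf w)$ and contains $(\mathbf x,\mathbf w)$ as a subvector.

Identify $[n]$ with $[m']\times[G']$. For $\ell=(j,t)$, let $\mathbf x_\ell$ have the unit vector $\mathbf e_t$ in each of its first $j$ slots and zeros elsewhere. These $n$ vectors are linearly independent, since taking consecutive differences in $j$ gives the standard basis.

Given $W\colon[n]\times[K]\to\{1,2\}^n$, there are therefore matrices $\mathbf B_k$ with $\mathbf B_k\mathbf x_\ell=W(\ell,k)-\mathbf 1$. Put $\mathbf x_0=\mathbf 0$, and define

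$$\zeta_k([\mathbf x_\ell,\mathbf w])=[\mathbf 0,\mathbf B_k\mathbf x_\ell]\qquad(0\le\ell\le n,\ \mathbf w\in\{0,1\}^n).$$

On all other stacks, let $\zeta_k$ be the identity.

The BPDA starts at $[\mathbf 0,\mathbf 0]$. The key $\mathtt b_k$ applies $\zeta_k$ and keeps all slots. The address $\mathtt a_{\ell,s}$, where $\ell=(j,t)$, applies $\zeta_1$, writes $\langle\mathbf e_t\rangle$ into the top $j$ slots, and keeps the rest. Every reachable stack has the form $[\mathbf x_\ell,\mathbf w]$, and each rule is affine on these stacks.

Give weight $3^{w_i}$ to $\mathtt a_{i,2}$, weight $3^{1-w_i}$ to $\mathtt a_{i,1}$, weight $n/K$ to each key, and weight $n$ to EOS. Here $w_i$ is read from the corresponding coordinate of $\chi$, so the logits are affine. The total weight is $6n$, and the stack after $\mathtt a_{\ell,1}\mathtt b_k$ is $[\mathbf 0,W(\ell,k)-\mathbf 1]$. The calculation following Eq. (3) shows that this LM exposes $W$. Lemma B.3 completes the proof. ∎

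### B.6 Networks with Few Input Weights

*Proof of Theorem 4.6.* Let $\zeta_k$ pop $k-1$ symbols, or all symbols if there are fewer. This shifts the stack vector, so $\zeta_k$ is stack-affine. The BPDA starts with the stack $1^m$ and has two kinds of input symbols.

- For $i\in[m]$, $\mathtt c_i$ applies $\zeta_1$, writes 2 into the top $i$ slots, and keeps the rest.
- For $k\in[K]$ and $j\in[m]$, $\mathtt d_{k,j}$ applies $\zeta_k$, keeps the top $j$ slots, and empties the rest.

The logit of $\mathtt c_t$ is the bit of value 2 in the code of slot $t$. All other logits are 0. After the prefix $\mathtt c_i\mathtt d_{k,j}$, the logit of $\mathtt c_t$ minus that of EOS is

$$A_{(k,j),(i,t)}=\mathbb 1\{t\le j\}\,\mathbb 1\{t+k-1\le i\}.$$

We bound the rank of this matrix in two ways. Subtracting row $(k,j-1)$ from row $(k,j)$, with row $(k,0)$ taken to be zero, gives the vector $\mathbb 1\{t=j\}\,\mathbb 1\{i\ge j+k-1\}$. The vectors with $j+k-1\le m$ are linearly independent. Different values of $j$ give disjoint supports, and for fixed $j$ they are step functions of $i$ with distinct thresholds. Since $2\le K\le m$,

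$$\operatorname{rank}A\ \ge\ \sum_{k=1}^K(m-k+1)\ \ge\ \frac{K(m+1)}2\ \ge\ \frac{Km}2+1.$$

Every prefix has positive probability, so a weakly equivalent RNN LM has the same conditional distributions and hence the same logit differences. Writing $g_d(y)$ for its input weights, we have

$$A_{(k,j),(i,t)}=\sum_{d=1}^De_{t,d}\,\sigma\bigl(f_{d,i}+g_d(\mathtt d_{k,j})\bigr)+u_t$$

for some real numbers $e_{t,d}$, $f_{d,i}$, and $u_t$.

Each column, viewed as a function of $(k,j)$, lies in the span of the constant function and the indicators $\mathbb 1\{g_d(\mathtt d_{k,j})=\lambda\}$. Each neuron has at most $L$ nonzero indicators, and they sum to the constant function. Thus $\operatorname{rank}A\le1+D(L-1)$, which gives $D\ge Km/(2L-2)$. ∎
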